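# One Teacher, Many Students: Single-Input Communication with Entangled Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *single-input* communication only the sender has an input. With one receiver and bounded error, quantum resources are known to be of almost no use in this mode. We consider $k$ receivers whose answers must satisfy a joint relation, and we determine how much entanglement can save.

We construct a problem that entangled receivers solve when the $i$'th of them gets $m_i$ bits. In every bounded-error classical protocol for it, the receivers can be numbered so that the $j$'th gets at least $m_1+\dots+m_j$ bits, up to an additive logarithm. In particular, one bit per receiver can do the work of $k-O(\log k)$ bits.

This separation is optimal for every receiver simultaneously: any entangled protocol has a classical simulation with these message lengths, in any prescribed order and again up to an additive logarithm. If the receivers are entangled with the sender but not with one another, then the largest possible saving drops to $\log\log k\pm O(1)$ bits per receiver. Here the simulation comes from the spread lemma of sunflower theory.

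## 1 Introduction

This paper determines how much entanglement can help when one informed party has to instruct many uninformed ones.

In the *single-input mode* of one-way communication, introduced by Gavinsky [G08], Alice receives $x$ and Bob receives nothing. After one message, Bob must output some $z$ that stands in a given relation to $x$. Gavinsky proved that in this mode qubits can be replaced by bits, losing only constant factors. He used this to delimit quantum learning. A student who must write down a classical hypothesis is a receiver without input, so a quantum lesson cannot be much shorter than the best classical one.

Suppose now that the teacher has $k$ students. Each gets a private lesson and writes down an answer without talking to the others. The test looks at all the answers together, and it may, for instance, require them to be consistent. There is still only one input. *Is it still true that classical lessons are about as short as quantum ones?*

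There is a good reason to expect so. A classical teacher knows everything: the input, the shared randomness, and what every student will hear. She could hand out the questions of a nonlocal game to entangled students, but to classical students she would simply dictate the answers. Bell inequalities do not constrain her, because each of her messages may depend on the whole input.

We will see that the answer is nevertheless negative, and that the size of the gap depends on who is entangled with whom.

### 1.1 Previous work

For one receiver, Frenkel and Weiner [FW15] sharpened Gavinsky's theorem: given shared randomness, $m$ qubits can be simulated exactly by $m$ bits. Entanglement changes the cost of *exact* simulation [FW22], and Tavakoli [T26] recently showed that no fixed classical alphabet suffices to simulate an entanglement-assisted trit. If error $\delta$ is allowed, however, rejection sampling removes the entanglement at an additive cost of $\log\log(1/\delta)+O(1)$ bits (see [CRBT22]).

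For many receivers, Doolittle, Leditzky and Chitambar [DLC24] showed that quantum messages give no advantage without prior entanglement. They also found small networks in which entanglement does help. A related two-receiver scenario is studied in [SAZ+26]. Entanglement between the receivers does not enlarge the capacity region of a broadcast channel [PDB20]. Simulation of broadcast channels with a fixed number of receivers is treated in [CRBT22, CGB23], by means of convex splitting.

We are not aware of any earlier study of how the bounded-error advantage grows with the number of receivers or with the lengths of the messages.

### 1.2 Our results

The *cost* of a protocol is the vector of the lengths of its $k$ messages, in bits. An *entangled protocol* may use an arbitrary shared state. In a *star protocol*, Alice shares a separate state with each receiver. All protocols may use shared randomness.

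Throughout, $k\ge2$, the numbers $m_1,\dots,m_k$ are positive integers, and $M=\sum_i m_i$. Our main results are the following three theorems (see Theorems 3.1, 4.1, 4.3 and 4.5).

**Theorem 1.1.** *There is a single-input problem that has an entangled protocol of cost $(m_1,\dots,m_k)$ and error $2^{-M}$, and for which the following holds. For every classical protocol of cost $(w_1,\dots,w_k)$ and error at most $1/2$, there is a permutation $\pi$ such that*
$$w_{\pi(j)}\ \ge\ m_{\pi(1)}+\dots+m_{\pi(j)}-\log(kM)-10\qquad\text{for all } j.$$

**Theorem 1.2.** *For every permutation $\pi$ and every $0<\delta\le1/2$, any entangled protocol of cost $(m_1,\dots,m_k)$ can be simulated within statistical distance $\delta$ by a classical protocol with*
$$w_{\pi(j)}\ \le\ m_{\pi(1)}+\dots+m_{\pi(j)}+\log k+\log\log(1/\delta)+O(1)\qquad\text{for all } j.$$

Together, these theorems describe all the classical cost vectors that suffice to replace entanglement, up to an additive $O(\log M)$ in each coordinate. In the worst case, some student needs a lesson as long as all the quantum lessons put together.

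The effect is due to entanglement among the students.

**Theorem 1.3.** *Any star protocol of cost $(m_1,\dots,m_k)$ can be simulated within statistical distance $\delta$ by a classical protocol with $w_i\le m_i+\log\log(2k/\delta)+O(1)$. For constant $\delta\le1/2$ and all $m_i\ge2$, this is optimal up to the additive constant.*

For messages of equal length $m\ge2$ and constant error, the picture is as follows.

| Quantum resource | Longest classical message, in the worst case |
|---|---|
| $m$ qubits each, no prior entanglement | $m$ [DLC24] |
| $m$ bits each, entanglement with Alice only | $m+\log\log k\pm O(1)$ |
| $m$ bits each, arbitrary entanglement | $km\pm O(\log km)$ |

The problem in Theorem 1.1 is obtained by the probabilistic method, and its answers have length exponential in $k$. The bound on the longest message already holds with answers and entanglement of size $O(kM^2)$ per receiver. We also give an explicit problem with an efficient errorless protocol, for which we prove a smaller gap: two bits versus $\Omega(\sqrt k)$ (Theorem 3.2).

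## 2 Definitions and more

We write $[a]=\{1,\dots,a\}$, and $\log$ is to base $2$. For $U\subseteq[k]$ let $m(U)=\sum_{i\in U}m_i$. If $p$ is a distribution of tuples $z=(z_1,\dots,z_k)$, then $z_U=(z_i)_{i\in U}$, and $p(z_U)$ denotes the marginal probability.

We use two standard facts.

- If $d$ is a power of $2$, then $\mathbb C^d$ has $d+1$ *mutually unbiased* orthonormal bases: vectors from different bases have inner product of modulus $d^{-1/2}$ [WF89].
- In any orthonormal basis, the squared moduli of the coordinates of a standard complex Gaussian vector are independent exponential variables of mean $1$.

### 2.1 Single-input communication with many receivers

**Definition 1.** A *single-input problem with $k$ receivers* is a relation $P\subseteq X\times Z$, where $Z=Z_1\times\dots\times Z_k$ and all sets are finite. Alice gets $x\in X$ and sends one classical message to each of $\mathrm{Bob}_1,\dots,\mathrm{Bob}_k$. With no further communication, $\mathrm{Bob}_i$ outputs $z_i\in Z_i$. The answer $z$ is *valid* if $(x,z)\in P$.

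In a *classical* protocol, all parties share randomness. In an *entangled* protocol, they share an arbitrary finite-dimensional quantum state that does not depend on $x$. A *star* protocol is an entangled protocol with shared randomness in which, for each value of the randomness, the joint state of the Bobs is a tensor product.

We denote by $p_x$ the distribution of the answer on input $x$. The *error* of a protocol is the maximum over $x$ of the probability of an invalid answer. One protocol *$\delta$-simulates* another if their answer distributions are within total variation distance $\delta$ for every $x$.

Nothing is lost by considering only classical messages. In both quantum models, $m$ qubits are equivalent to $2m$ bits, by teleportation and superdense coding.

### 2.2 Domination and boxes

Our simulations use only one property of quantum protocols.

**Lemma 2.1.** *For every entangled protocol of cost $(m_1,\dots,m_k)$ there is a distribution $q$ on $Z$ such that*
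$$p_x(z_U)\le2^{m(U)}q(z_U)\qquad\text{for all }x,\ U\text{ and }z_U.$$
*For a star protocol whose shared randomness has been fixed, $q$ is a product distribution.*

*Proof.* Let $\rho$ be the initial state of the Bobs. Let $\sigma_{x,b}$ be their subnormalized state when Alice, on input $x$, sends $b=(b_1,\dots,b_k)$. Then $\sum_b\sigma_{x,b}=\rho$. Let $E(z_U|b_U)$ be the product of the measurement operators that correspond to the Bobs in $U$ answering $z_U$ to the messages $b_U$.

Define $q$ as the distribution of the answers when the Bobs hold $\rho$ and are given independent uniformly random messages. Then
$$p_x(z_U)=\sum_{b_U}\operatorname{tr}\Big(E(z_U|b_U)\sum_{b_{[k]\setminus U}}\sigma_{x,b}\Big)\le\sum_{b_U}\operatorname{tr}\big(E(z_U|b_U)\rho\big)=2^{m(U)}q(z_U).$$
If $\rho$ is a product state, then $q$ is a product distribution. ∎

A *box of size $w=(w_1,\dots,w_k)$* is a set $\Lambda=\Lambda_1\times\dots\times\Lambda_k\subseteq Z$ with $|\Lambda_i|\le2^{w_i}$. We call $\Lambda_i$ the *list* of $\mathrm{Bob}_i$. A box *serves* $x$ if it contains a valid answer for $x$. The second part of the next lemma is the supply–demand argument of [FW15].

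**Lemma 2.2.**

(a) *If a classical protocol of cost $w$ is correct with probability $\gamma$ on a uniformly random input, then some box of size $w$ serves at least $\gamma|X|$ inputs.*

(b) *Let $\Lambda$ be a random box of size $w$ such that $\Pr[\Lambda\cap S\ne\emptyset]\ge p_x(S)-\delta$ for all $x$ and all $S\subseteq Z$. Then the distributions $p_x$ can be $\delta$-simulated by a classical protocol of cost $w$.*

*Proof.* (a) Fix all the randomness so that the success probability is at least $\gamma$. The answer of each Bob is now a function of his message. Let $\Lambda_i$ be its range.

(b) Fix $x$ and build a flow network. The source is joined to each $z$ with capacity $p_x(z)$. Each $z$ is joined with infinite capacity to the boxes that contain it. Each box is joined to the sink with capacity equal to its probability.

A finite cut that has exactly the points of $S$ on the source side has capacity at least
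$$1-p_x(S)+\Pr[\Lambda\cap S\neq\emptyset]\ge1-\delta.$$
So there is a flow of value at least $1-\delta$. It extends to a coupling of $z\sim p_x$ with $\Lambda$ in which $\Pr[z\notin\Lambda]\le\delta$.

The parties draw $\Lambda$ using shared randomness, and Alice draws $z$ conditionally on $\Lambda$. If $z\in\Lambda$, she tells each $\mathrm{Bob}_i$ the position of $z_i$ in his list. ∎

## 3 Communication problem $P$

The Bobs will play many unrelated games, all with the same questions. Entangled players need to hear the questions only once. We will show that no short classical hint is good for all the games together.

In each game the players measure a random state, and they are rewarded for outcomes of large probability. This is the linear cross-entropy score of [A+19], which was applied to two-party communication in [K+25]. Random states and measurements have been used to obtain large Bell violations in [PWP+08, JP11, BV13]. There each classical player sees only his own question, whereas we have to rule out every way of encoding the entire input into the messages.

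Let $X=\prod_i\{0,1\}^{m_i}$, $d=2^{2M+4}$ and $R=400kM$. For each $i$, assign to the $2^{m_i}$ values of $x_i$ mutually unbiased bases $\{e^{x_i}_a\}_{a\in[d]}$ of $\mathbb C^d$. For $U\subseteq[k]$ and $a\in[d]^U$, put
$$v(x_U,a)=\bigotimes_{i\in U}e^{x_i}_{a_i}.$$

**Definition 2.** Let $\mathcal U$ be a family of nonempty subsets of $[k]$. Let nonzero vectors $g^{U,r}\in(\mathbb C^d)^{\otimes U}$ be given for all $U\in\mathcal U$ and $r\in[R]$.

In the problem $P$, Alice gets $x\in X$. For every $U\in\mathcal U$ that contains $i$ and every $r\in[R]$, $\mathrm{Bob}_i$ outputs a symbol $z_i^{U,r}\in[d]$. Write $z^{U,r}=(z_i^{U,r})_{i\in U}$. The answer is valid if
$$\sum_{r=1}^R\big|\langle v(x_U,z^{U,r}),\,g^{U,r}\rangle\big|^2\ \ge\ \frac{3R}2\qquad\text{for every }U\in\mathcal U.\tag{1}$$

The vectors $g^{U,r}$ are part of the problem and are known to everyone.

**Theorem 3.1.** *For every $\mathcal U$, the vectors can be chosen so that the following hold.*

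1. *$P$ has an entangled protocol of cost $(m_1,\dots,m_k)$ and error at most $2^{-M}$. Each Bob holds $O(|\mathcal U|kM^2)$ qubits and outputs as many bits. Alice uses no entanglement.*
2. *On a uniformly random input, a classical protocol of cost $(w_1,\dots,w_k)$ is correct with probability at most*
$$500\,kM\cdot\min_{U\in\mathcal U}\ 2^{\,\max_{i\in U}w_i\,-\,m(U)}.$$

To deduce Theorem 1.1, let $\mathcal U$ consist of all nonempty sets. Let $\pi$ list the Bobs in nondecreasing order of $w_i$, and apply the second part to $U=\{\pi(1),\dots,\pi(j)\}$.

Taking $\mathcal U=\{[k]\}$ instead gives the version of polynomial size. In it, success probability $\gamma$ requires a message of at least $M-\log(500kM/\gamma)$ bits.

To prove Theorem 3.1, we let the $g^{U,r}$ be independent standard complex Gaussian vectors. Sections 3.1 and 3.2 show that each of the two parts then holds with probability at least $3/4$.

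### 3.1 An entangled protocol for $P$

For each $U$ and $r$, the Bobs in $U$ share the state $g^{U,r}/\|g^{U,r}\|$. Alice sends $x_i$ to $\mathrm{Bob}_i$. He measures each of his registers in the basis $\{e_a^{x_i}\}$ and outputs the results.

Fix $x$ and $U$, and consider the choice of the vectors together with the randomness of the measurements. The $R$ terms in (1) are then independent copies of one random variable $\xi$, which can be described as follows. Let $D=d^{|U|}\ge256$, and let $\xi_1,\dots,\xi_D$ be independent exponential variables of mean $1$. Pick an index $a$ with probability $\xi_a/\sum_b\xi_b$, and set $\xi=\xi_a$.

By symmetry and independence,
$$\mathbf E\,e^{-\xi/3}=D\cdot\mathbf E\frac{\xi_1e^{-\xi_1/3}}{\xi_1+\dots+\xi_D}\le D\cdot\mathbf E\big[\xi_1e^{-\xi_1/3}\big]\cdot\mathbf E\frac1{\xi_2+\dots+\xi_D}=\frac9{16}\cdot\frac D{D-2}.$$
By Markov's inequality, the condition for $U$ in (1) fails with probability at most
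$$\Big(e^{1/2}\cdot\frac9{16}\cdot\frac{256}{254}\Big)^R\le e^{-R/20}\le e^{-40M}.$$

There are at most $2^{M+k}\le4^M$ pairs $(x,U)$. Hence, with probability at least $3/4$ over the vectors, the sum of all their failure probabilities is at most $4\cdot4^Me^{-40M}<2^{-M}$. This proves the first part.

### 3.2 $P$ is hard for classical protocols

Fix $U\in\mathcal U$ and $W\in\{1,2,4,\dots,2^{M-1}\}$, and put $t=500kMW$. A *configuration* consists of:

- for each $i\in U$, a list of $W$ elements of $[d]^R$, with repetitions allowed;
- $t$ distinct strings $x^1,\dots,x^t\in\prod_{i\in U}\{0,1\}^{m_i}$;
- for each $s\in[t]$, a choice of one element from every list.

The elements chosen for $s$ form a tuple $(a^{s,r})_{r\in[R]}$ with $a^{s,r}\in[d]^U$. Put $v_{s,r}=v(x^s,a^{s,r})$. Call the configuration *winning* if
$$\sum_r|\langle v_{s,r},g^{U,r}\rangle|^2\ge3R/2\qquad\text{for every }s\in[t].$$

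We first bound the probability that a fixed configuration is winning. Fix $r$. If $x^s$ and $x^{s'}$ differ for exactly $\Delta$ of the Bobs, then $|\langle v_{s,r},v_{s',r}\rangle|\le d^{-\Delta/2}$, whatever answers have been chosen. The strings $x^s$ are distinct, so the absolute values in each row of the Gram matrix of $v_{1,r},\dots,v_{t,r}$ sum to at most
$$\prod_{i\in U}\Big(1+\frac{2^{m_i}}{\sqrt d}\Big)\le\exp\Big(\frac{2^M}{\sqrt d}\Big)=e^{1/4}<2.$$

The operator $A_r=\sum_s|v_{s,r}\rangle\langle v_{s,r}|$ has the same nonzero eigenvalues as this Gram matrix. Its eigenvalues $\alpha_j$ therefore lie in $[0,2]$ and sum to $t$. Since $-\ln(1-y)\le5y/4$ for $0\le y\le1/5$,
$$\mathbf E\exp\Big(\frac{\langle g^{U,r},A_r\,g^{U,r}\rangle}{10}\Big)=\prod_j\Big(1-\frac{\alpha_j}{10}\Big)^{-1}\le e^{t/8}.$$
A winning configuration satisfies $\sum_r\langle g^{U,r},A_r\,g^{U,r}\rangle\ge3Rt/2$. The vectors $g^{U,r}$ are independent, so Markov's inequality gives
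$$\Pr[\text{the configuration is winning}]\le e^{Rt/8-3Rt/20}=e^{-Rt/40}.\tag{2}$$

Next we count the configurations. As $\ln d\le3M$, the number of choices for the lists is at most
$$d^{RWk}\le e^{3RkMW}=e^{3Rt/500}.$$
The number of choices for the strings and the list elements is at most
$$(2^MW^k)^t\le e^{2kMt}=e^{Rt/200}.$$
This second factor accounts for all of Alice's freedom. Its value $(2^MW^k)^t$ does not depend on the number of games, which is why a polynomial $R$ is enough.

By (2), a winning configuration exists with probability at most $e^{-0.014Rt}\le e^{-R}$. There are at most $2^kM$ pairs $(U,W)$. So with probability at least $3/4$, none of them has a winning configuration. Assume that this is the case.

Consider a box of size $w$ and a set $U\in\mathcal U$, and let $W=2^{\max_{i\in U}w_i}$. If $W\ge2^M$, the claimed bound is trivial. Otherwise, restrict the lists of the Bobs in $U$ to the symbols indexed by $U$. If the inputs served by the box had $t$ distinct restrictions $x_U$, we would obtain a winning configuration. Thus the box serves less than a $t/2^{m(U)}$ fraction of the inputs. Lemma 2.2(a) completes the proof of Theorem 3.1. ∎

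### 3.3 An explicit problem

In the *magic square game*, two players get independent uniform questions from $[3]$ and give answers of constant length. Classical players win with probability at most $8/9$. Players who share two EPR pairs can always win, using Pauli measurements (see [BBT05]).

In the problem $P_{\mathrm{ms}}$, Alice gets $x\in[3]^k$. For every ordered pair $i\neq j$, $\mathrm{Bob}_i$ and $\mathrm{Bob}_j$ must output winning answers to the questions $(x_i,x_j)$. Entangled Bobs solve this without error when Alice sends each of them his own $x_i$. The protocol uses two bits of communication and $O(k)$ EPR pairs per Bob.

**Theorem 3.2.** *In a classical protocol for $P_{\mathrm{ms}}$ with error at most $1/2$, among any $2h$ Bobs there is one who receives at least $\sqrt h/35-2$ bits. In particular, the average message length is $\Omega(\sqrt k)$.*

The proof weakens correlations by conditioning on a few random players, as in [RT12, BH13].

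*Proof.* Fix the randomness so that the protocol is correct on at least half of the inputs, and let $x$ be uniform over those inputs. Then $\mathbf H[x]\ge k\log3-1$. Let $C_i$ consist of $x_i$ and the message to $\mathrm{Bob}_i$.

Let $\ell-2$ be the length of the longest message among the $2h$ Bobs, so that $\mathbf H[C_i]\le\ell$ for each of them. Put $s=12\ell$. If $s>h/2$ we are done, so assume that $s\le h/2$.

Split the $2h$ Bobs into two halves. Independently of $x$, pick uniformly random distinct $i_1,\dots,i_s$ from the first half, distinct $j_1,\dots,j_s$ from the second half, and $\alpha,\beta\in[s]$. Put
$$A=C_{i_\alpha},\qquad B=C_{j_\beta},\qquad a=x_{i_\alpha},\qquad b=x_{j_\beta}.$$
Let $D=(C_{i_1},\dots,C_{i_{\alpha-1}},C_{j_1},\dots,C_{j_{\beta-1}})$, and let $\Gamma$ consist of $D$ and all the chosen indices. Applying the chain rule to both arguments gives
$$\mathbf I[A:B\mid\Gamma]=\frac1{s^2}\,\mathbf I[C_{i_1}\dots C_{i_s}:C_{j_1}\dots C_{j_s}\mid i_1,\dots,i_s,j_1,\dots,j_s]\le\frac\ell s=\frac1{12}.$$

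Now fix $\alpha$, $\beta$ and the indices that occur in $D$. Then
$$\sum_{i\in[k]}\big(\log3-\mathbf H[x_i\mid D]\big)\le k\log3-\mathbf H[x\mid D]\le1+2s\ell.$$
The terms are nonnegative, and $i_\alpha$ is uniform over at least $h/2$ indices. Hence $\log3-\mathbf H[a\mid\Gamma]\le2(1+2s\ell)/h$, and the same holds for $b$.

Compare the distribution of $(\Gamma,A,B)$ with that of a second experiment. In it we draw $\Gamma$, and then draw $a$ and $b$ uniformly and independently. Finally we draw $A$ given $(\Gamma,a)$ and, independently, $B$ given $(\Gamma,b)$. If a condition has probability zero, we use an arbitrary message. The relative entropy of the true distribution with respect to the second one is
$$\mathbf I[A:B\mid\Gamma]+\big(\log3-\mathbf H[a\mid\Gamma]\big)+\big(\log3-\mathbf H[b\mid\Gamma]\big)\le\frac1{12}+\frac{4(1+24\ell^2)}h.$$

Under the true distribution, the game between $i_\alpha$ and $j_\beta$ is always won. The second experiment is a classical strategy with shared randomness $\Gamma$, so it wins with probability at most $8/9$. By data processing, the relative entropy is at least $\log(9/8)>1/6$. Therefore $h<48(1+24\ell^2)\le1200\ell^2$, and $\ell>\sqrt h/35$. ∎

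## 4 Optimality of our separation

We first show that no problem has a substantially larger gap than $P$. We then show that both features of the construction are needed: the Bobs must be entangled with one another, and their answers must be tested jointly.

### 4.1 Simulating arbitrary entanglement

**Theorem 4.1.** *Let $0<\delta\le1/2$ and $K=\lceil(k+1)\ln(1/\delta)\rceil$. Every entangled protocol of cost $(m_1,\dots,m_k)$ can be $\delta$-simulated by a classical protocol with*
$$w_j=m_1+\dots+m_j+\lceil\log K\rceil.$$

The numbering of the Bobs is arbitrary, so this implies Theorem 1.2. Gavinsky's simulation lets Alice point to one of many shared samples. We arrange the samples in trees and analyze them by the second moment method, as is done for percolation on trees [L92].

*Proof.* Take $q$ from Lemma 2.1, and put $M_j=m([j])$, with $M_0=0$. Consider a tree of depth $k$ in which every node at depth $j-1$ has $2^{m_j}$ children. Label it from the top down. If the path to a node carries the labels $z_1,\dots,z_{j-1}$, then its children get independent labels from $q(z_j\mid z_1,\dots,z_{j-1})$. The path to each leaf $\lambda$ thus carries a string $z^\lambda$ with distribution $q$.

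Fix $x$, write $p=p_x$, and fix $S\subseteq Z$ with $p(S)>0$. Define
$$f(z)=\mathbf 1_S(z)\frac{p(z)}{q(z)},\qquad Y=2^{-M}\sum_\lambda f(z^\lambda).$$
The support of $p$ is contained in that of $q$, so $\mathbf EY=p(S)$.

Suppose that the last common ancestor of the leaves $\lambda$ and $\lambda'$ has depth $j$. Their strings share the first $j$ labels and are independent given these labels. Let $p(S,z_{[j]})$ be the $p$-probability of lying in $S$ and beginning with $z_{[j]}$. By Lemma 2.1,
$$\mathbf E\big[f(z^\lambda)f(z^{\lambda'})\big]=\sum_{z_{[j]}}\frac{p(S,z_{[j]})^2}{q(z_{[j]})}\le2^{M_j}p(S).$$
Such pairs form at most a $2^{-M_j}$ fraction of all ordered pairs of leaves. Summing over $j=0,\dots,k$ gives $\mathbf EY^2\le(k+1)p(S)$. Hence
$$\Pr[\text{some }z^\lambda\text{ lies in }S]\ge\Pr[Y>0]\ge\frac{(\mathbf EY)^2}{\mathbf EY^2}\ge\frac{p(S)}{k+1}.$$

Take $K$ independent trees, and let $\Lambda_j$ be the set of all their labels at depth $j$. Then $|\Lambda_j|\le K2^{M_j}$, and the box $\Lambda$ contains the strings of all the leaves. It misses $S$ with probability at most
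$$e^{-Kp(S)/(k+1)}\le\delta^{p(S)}\le1-p(S)+\delta,$$
where the last step uses the convexity of $u\mapsto\delta^u$ on $[0,1]$. Now apply Lemma 2.2(b). ∎

### 4.2 When the Bobs are entangled only with Alice

For a star protocol $q$ is a product distribution, so the Bobs can draw their lists independently. A second moment calculation would then give an overhead of about $\log k$ bits per Bob. To do better, we observe that Lemma 2.1 is precisely the *spread* condition of Alweiss, Lovett, Wu and Zhang [ALWZ21] and of Frankston, Kahn, Narayanan and Park [FKNP21].

Let $\Omega$ be a finite set with positive weights $\theta(v)$, and write $\theta^T=\prod_{v\in T}\theta(v)$. A random set $A\subseteq\Omega$ is *$\theta$-spread* if $\Pr[T\subseteq A]\le\theta^T$ for every $T\subseteq\Omega$.

We need one round of the spread lemma, in a weighted form that preserves the distribution of $A$. The proof below adapts the resampling arguments of Tao [T20] and of Mossel, Niles-Weed, Sun and Zadik [MNSZ22].

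**Lemma 4.2.** *Let $A$ be $\theta$-spread, and let $V$ contain each $v\in\Omega$ independently with probability $\tau(v)=\min\{1,4\theta(v)\}$. There is a coupling of $A$ and $V$ such that $\mathbf E|A\setminus V|\le\frac12\mathbf E|A|$ and, conditioned on any value of $V$, the set $A\setminus V$ is $\theta$-spread.*

*Proof.* Let $\mu$ and $Q$ be the distributions of $A$ and $V$. Draw $B\sim\mu$ independently of $V$, and put $Y=B\cup V$. Then draw $A$ afresh from the conditional distribution of $B$ given $Y$. We have $A\sim\mu$ and $A\subseteq B\cup V$.

Let $\Omega_0=\{v:\tau(v)<1\}$. The elements outside $\Omega_0$ always belong to $V$, so
$$A\setminus V\subseteq A\cap B\cap\Omega_0.$$
As $B$ is $\theta$-spread and independent of $V$, the second claim follows.

For $b\subseteq y$ we have $\Pr[Y=y\mid B=b]=Q(y)/\tau^b$. So $Y$ has distribution $Q(y)L(y)$, where $L(y)=\sum_{b\subseteq y}\mu(b)/\tau^b$. For $a\cup b\subseteq y$ and $L(y)>0$,
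$$\Pr[A=a,\ B=b,\ Y=y]=\frac{\mu(a)\mu(b)Q(y)}{\tau^a\tau^bL(y)}.$$

Let $F=L(Y)\,4^{|A\cap B\cap\Omega_0|}\,2^{-|B|}$. Using $\sum_{y\supseteq a\cup b}Q(y)=\tau^{a\cup b}$, we get
$$\mathbf EF=\sum_{a,b}\frac{\mu(a)\mu(b)\,2^{-|b|}}{\theta^{a\cap b\cap\Omega_0}}\le\sum_b\mu(b)2^{-|b|}\sum_{T\subseteq b}\frac{\Pr[T\subseteq A]}{\theta^T}\le1.$$
By Jensen's inequality $\mathbf E\log F\le0$, that is,
$$2\,\mathbf E|A\cap B\cap\Omega_0|\le\mathbf E|B|-\mathbf E\log L(Y).$$
The quantity $\mathbf E\log L(Y)$ is the relative entropy of the distribution of $Y$ with respect to $Q$, so it is nonnegative. The first claim follows. ∎

**Theorem 4.3.** *Let $0<\delta\le1/2$ and $r=\lceil\log(2k/\delta)\rceil$. Every star protocol of cost $(m_1,\dots,m_k)$ can be $\delta$-simulated by a classical protocol with $w_i=m_i+\lceil\log r\rceil+3$.*

*Proof.* It is enough to simulate the protocol for each fixed value of its shared randomness. Take $q=q_1\times\dots\times q_k$ from Lemma 2.1, and let
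$$\Omega=\{(i,y):q_i(y)>0\},\qquad\theta(i,y)=2^{m_i}q_i(y).$$
For every $x$, the set $A=\{(i,z_i):i\in[k]\}$ with $z\sim p_x$ is $\theta$-spread.

We couple $A$ with independent copies $V_1,\dots,V_r$ of $V$, one at a time. Put $A_j=A\setminus(V_1\cup\dots\cup V_j)$. Suppose that $A_j$ is $\theta$-spread conditioned on any values of $V_1,\dots,V_j$. Apply Lemma 4.2 to each of these conditional distributions, and draw $V_{j+1}$ given $A_j$ according to the resulting coupling. Then:

- $V_{j+1}$ is independent of $V_1,\dots,V_j$;
- $A_{j+1}$ is $\theta$-spread given $V_1,\dots,V_{j+1}$;
- $\mathbf E|A_{j+1}|\le\frac12\mathbf E|A_j|$.

Consequently, $\Pr[A_r\ne\emptyset]\le k2^{-r}\le\delta/2$.

Let $\Lambda_i=\{y:(i,y)\in V_1\cup\dots\cup V_r\}$. The joint distribution of these lists does not depend on $x$. The size of $\Lambda_i$ is a sum of independent indicators, with mean at most $4r2^{m_i}$. Hence $\mathbf E\,2^{|\Lambda_i|}\le\exp(4r2^{m_i})$, and Markov's inequality gives
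$$\Pr\big[|\Lambda_i|>8r2^{m_i}\big]\le2^{-r}\le\frac\delta{2k}.$$
Truncate every list that exceeds this size. The resulting box contains $z$ with probability at least $1-\delta$, so Lemma 2.2(b) applies. ∎

### 4.3 The term $\log\log k$ is necessary

We use the fact that one trit with entanglement cannot be simulated exactly by a bounded classical message, which is due to Tavakoli [T26]. We need a version in which Bob avoids a set of constant density, so we include a proof. The way we split a Gram matrix comes from the study of state exclusion [CFS02, JRS23].

**Lemma 4.4.** *Let $t\ge1$ and $n=1000t$. There is an entangled protocol with one receiver in which Alice gets a set $T\subset[n]$ of size $t$ and sends one trit, and Bob always outputs an element of $[n]\setminus T$.*

*Proof.* Choose three independent Haar-random orthonormal bases $\{u^b_y\}_{y\in[n]}$ of $\mathbb C^n$, where $b\in[3]$. For a set $T$ and $b\neq c$, let $G_{bc}=(\langle u_y^b,u^c_{y'}\rangle)_{y,y'\in T}$. For fixed unit vectors $\alpha,\beta\in\mathbb C^t$,
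$$\Pr\big[|\alpha^\dagger G_{bc}\beta|>1/5\big]=(24/25)^{n-1}.$$
The unit sphere of $\mathbb C^t$ has a $1/4$-net of size at most $9^{2t}$, and $\|G_{bc}\|$ is at most twice the maximum of $|\alpha^\dagger G_{bc}\beta|$ over the net. Moreover,
$$3\binom nt9^{4t}(24/25)^{n-1}\le3e^{17t-(n-1)/25}<1.$$
So we can fix the bases in such a way that $\|G_{bc}\|\le2/5$ for all $T$ and all $b\neq c$.

Given $T$, let $J$ be the $n\times3t$ matrix with columns $u_y^b$, for $b\in[3]$ and $y\in T$. The matrix $G=J^\dagger J$ has identity blocks on the diagonal and the blocks $G_{bc}$ elsewhere. It is invertible, because $\|G-I\|\le4/5$.

Obtain $G^{(b)}$ from $G$ by setting the $b$'th block row and block column to zero and halving the other two diagonal blocks. Each $G^{(b)}$ is positive semidefinite, and $\sum_bG^{(b)}=G$. Since $JG^{-1}J^\dagger$ is an orthogonal projection, the operators
$$F_b=JG^{-1}G^{(b)}G^{-1}J^\dagger+\tfrac13\big(I-JG^{-1}J^\dagger\big)$$
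are positive semidefinite and sum to $I$. Also $J^\dagger F_bJ=G^{(b)}$, so $\langle u_y^b,F_bu_y^b\rangle=0$ for all $y\in T$.

Alice and Bob share a maximally entangled state of local dimension $n$. Alice performs the measurement given by the transposes of the $F_b$ and sends the outcome $b$. Bob measures in the $b$'th basis and outputs the result. The pair $(b,y)$ has probability $\langle u^b_y,F_bu^b_y\rangle/n$, which is zero for $y\in T$. ∎

**Theorem 4.5.** *Let all $m_i\ge2$. There is a problem that has an errorless star protocol of cost $(m_1,\dots,m_k)$, such that in every classical protocol with error at most $1/2$, all but at most $2\sqrt k$ of the Bobs have $w_i>m_i+\log\log k-8$.*

*Proof.* Let $t=\lceil\log k\rceil$ and $n=1000t$. For each $i$, Alice gets a string $a_i\in\{0,1\}^{m_i-2}$ and a set $T_i\subset[n]$ of size $t$. $\mathrm{Bob}_i$ must output a pair $(a_i,y)$ with $y\in[n]\setminus T_i$. By Lemma 4.4, there is an errorless star protocol of the stated cost.

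By Lemma 2.2(a), a classical protocol of cost $w$ yields a box of size $w$ that serves at least half of the inputs. Take a uniformly random input, and consider an index $i$ with $w_i\le m_i+\log\log k-8$.

The expected number of entries of $\Lambda_i$ that begin with $a_i$ is at most $(\log k)/64$. So with probability at least $1/2$, there are at most $s=(\log k)/32$ such entries. In that case $T_i$ contains the second components of all of them with probability at least
$$\Big(\frac{t-s}n\Big)^s\ge2000^{-s}\ge k^{-1/2}.$$
Thus $\Lambda_i$ contains no valid answer with probability at least $1/(2\sqrt k)$.

These events are independent for different $i$. If there are $j$ such indices, then $1/2\le e^{-j/(2\sqrt k)}$, so $j<2\sqrt k$. ∎

Theorems 4.3 and 4.5 together prove Theorem 1.3.

### 4.4 Students who are graded separately

Let us return to the classroom. Even with arbitrary entanglement, a large saving is possible only if the test compares the students' answers with one another.

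**Lemma 4.6.** *Suppose that a problem has an entangled protocol of cost $(m_1,\dots,m_k)$ and error at most $1/2$.*

(a) *If for every $x$ the valid answers form a product set $S_{x,1}\times\dots\times S_{x,k}$, then for every $0<\delta\le1/2$ there is a classical protocol with error $\delta$ and $w_i\le m_i+\log\log(2k/\delta)+O(1)$.*

(b) *If every $x$ has a unique valid answer, then there is an errorless classical protocol with $w_i=m_i+1$.*

*Proof.* Let $q_i$ be the $i$'th marginal of the distribution from Lemma 2.1. Taking $U=\{i\}$ gives $q_i(S_{x,i})\ge2^{-m_i-1}$.

For (a), a list of $\lceil2^{m_i+1}\ln(k/\delta)\rceil$ independent samples from $q_i$ misses $S_{x,i}$ with probability at most $\delta/k$. For (b), each $S_{x,i}$ is a single element, and at most $2^{m_i+1}$ elements can have $q_i$-probability at least $2^{-m_i-1}$. ∎

## 5 Open problems

Our optimal separation is not explicit, and its entangled protocol has a small error. Is there an explicit problem with an errorless protocol and a gap linear in $k$? The problem $P_{\mathrm{ms}}$ is a candidate. We only know that the longest classical message it requires has length between $\Omega(\sqrt k)$ and $O(k)$.

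With one-bit messages, Theorem 1.1 forces the total classical communication to be about $k^2/2$, but it uses exponentially long answers. For answers of polynomial length and messages of constant length, our best bound on the total is $\Omega(k^{3/2})$, from Theorem 3.2. Can it be made quadratic?

Finally, one can interpolate between our two quantum models by letting the Bobs share entanglement only along the edges of a given graph. How does the largest saving depend on the graph? We do not know the answer even for a path.
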